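# A FINITE BENDERS ALGORITHM FOR RATIONAL MIXED INTEGER PROBLEMS. CORRECTION AND SHORT PROOF OF A PROPOSITION OF CERISOLA AND RAMOS

Claude

*Autonomous unpublished manuscript*

**Abstract** – Cerisola and Ramos state that their Benders algorithm with perturbation cuts is finite and exact when both stages contain integer variables. As printed, the statement is false, and three small counterexamples are given. It becomes true when the stages are coupled through a copy of the first stage variables and the master solutions satisfy an extremality condition, which can always be enforced. A short proof of the corrected statement is presented. It assumes rational data and exact computations, and it covers every such problem that has an optimal solution. Bounded feasible sets and complete recourse are not required.

**Keywords:** Benders decomposition, lagrangean relaxation, perturbation cuts, finite convergence, mixed integer linear problem.

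## 1. INTRODUCTION

Benders decomposition [1] replaces the second stage of a problem by linear cuts in a master problem. If the second stage has integer variables, cuts can be obtained by *lagrangean relaxation* (LR) [7]. Their strength then depends on the region over which the recourse function is convexified. Cerisola and Ramos [3] shrink this region during the run by means of *perturbation cuts*. Their main proposition asserts that the resulting algorithm stops after finitely many iterations at an optimal solution.

**That proposition cannot be proved as printed**, because on the examples of section 4 the algorithm never returns an optimal solution. This paper proves the same conclusion, for the same class of problems with rational data, after two amendments. First, the relaxed constraint is a copy $z=x$ of the whole first stage vector, with its integrality retained. Second, each master solution must be extreme relative to the current perturbation region. For a linear master problem solved at vertices, the perturbation cuts of [3] already ensure the second requirement.

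The proof consists of two observations. No face of the polyhedron of valid cuts is used twice, which gives finiteness. An extreme point is not an average of other points, which gives optimality. There are no convex envelope functions, no neighborhoods, and no separate interior and boundary cases.

Most of the ingredients are known. Variable copies go back at least to [9]. Zou, Ahmed and Sun [13] combine them with extremality to obtain cuts that are tight at binary points. The relation with convex envelopes is studied in [6], and tightness at extreme points of the convexified epigraph in [5]. Counting faces is a variant of the vertex count in [1]; see also [2] on the convergence of Fenchel cuts. Lexicographic tie breaking in cutting plane methods goes back to Gomory [8].

The closest result is due to Rahmaniani et al. [11] and is generalized in [4, Theorem 3]: with one subproblem containing all first stage constraints, the family of all lagrangean cuts closes the duality gap. Problems with several scenarios need other cuts [5,12]. The statement proved here concerns a finite run whose subproblem may know only some of the first stage constraints, as in [3]. None of the results in these two paragraphs is used in the proof.

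Section 2 treats the LR of the subproblem. Section 3 states the algorithm and proves its convergence. Section 4 contains the counterexamples.

## 2. PERTURBATION REGION AND LAGRANGEAN RELAXATION ALGORITHM

The problem studied in [3] is

$$(P)\qquad \min\{cx+dy:\ A_1x+A_2y\le b,\ x\in X,\ y\in Y\}$$

where

$$L=\mathbb R^{n_1}\times\mathbb Z^{m_1},\qquad X=\{x\in L: A_{11}x\le b_1\},\qquad Y=\{y\in\mathbb R^{n_2}\times\mathbb Z^{m_2}:A_{22}y\le b_2\}.$$

Put $n=n_1+m_1$. The inequalities of $A_{11}x\le b_1$ are called *rows*, and they include $x\ge0$.

Besides linear programming duality and elementary facts on polyhedra, one classical result is needed.

**Meyer's theorem** [10]. *Let $F\neq\emptyset$ be the set of points of a rational polyhedron $Q$ at which prescribed coordinates are integer. Then $\operatorname{conv}F$ is a rational polyhedron with the same recession cone as $Q$. In particular, a linear function that is bounded below on $F$ attains its minimum there.*

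Two assumptions are made.

**(A1)** The data are rational, and all auxiliary problems are solved exactly in rational arithmetic.

**(A2)** A rational *starting cut* $\theta\ge w^0-\lambda^0x$ is given. It holds at $(x,dy)$ whenever $y\in Y$ and $A_1x+A_2y\le b$, and it bounds $cx+\theta$ from below for $x\in X$.

A starting cut exists whenever $(P)$ has an optimal solution. The linear relaxation of $(P)$ is then bounded, by Meyer's theorem. So there are rational $\pi,\rho,\sigma\le0$ with $\pi A_1+\sigma A_{11}=c$ and $\pi A_2+\rho A_{22}=d$. The ordinary Benders cut $\theta\ge\pi(b-A_1x)+\rho b_2$ holds at the required points and gives $cx+\theta\ge\pi b+\sigma b_1+\rho b_2$.

### 2.1. Constrained perturbation region

Write $(P)$ in the equivalent form

$$\min\{cx+dy:\ z=x,\ \ A_1z+A_2y\le b,\ \ x\in X,\ z\in L,\ y\in Y\}.\tag{2.1}$$

The second stage variables are now $(z,y)$, and $z=x$ is the only coupling constraint.

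A *perturbation region* $R$ is the set of points of $L$ that satisfy some subset of the rows. Thus $X\subset R$, and there are finitely many regions. Define

$$F(R)=\{(z,y):\ z\in R,\ y\in Y,\ A_1z+A_2y\le b\},$$

$$E(R)=\{(z,t):\ t\ge dy\text{ for some }y\text{ with }(z,y)\in F(R)\}.$$

For the rest of this section, fix $R$ with $F=F(R)\neq\emptyset$.

### 2.2. The two phases

As in [3], set $\lambda_0=0$ in phase 1 and $\lambda_0=1$ in phase 2. A pair $(w,\lambda)$ defines the cut

$$\lambda_0\theta\ge w-\lambda x.\tag{2.2}$$

It is a *feasibility cut* in phase 1 and an *optimality cut* in phase 2. The cut holds on $E(R)$ if

$$w\le\lambda_0dy+\lambda z\qquad\text{for all }(z,y)\in F.\tag{2.3}$$

Let $D_{\lambda_0}$ be the set of pairs satisfying (2.3), with the normalization $\|\lambda\|_\infty\le1$ in phase 1. The multiplier $\lambda$ is free in sign. The *dual problem* at $x$ is

$$v_{\lambda_0}(x)=\max\{w-\lambda x:\ (w,\lambda)\in D_{\lambda_0}\}.\tag{2.4}$$

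By Meyer's theorem, $\operatorname{conv}F$ is generated by finitely many points $(z^i,y^i)$ and directions $(\tilde z^j,\tilde y^j)$. Hence (2.3) is equivalent to the finite system

$$w\le\lambda_0dy^i+\lambda z^i,\qquad 0\le\lambda_0d\tilde y^j+\lambda\tilde z^j.\tag{2.5}$$

So $D_0$ and $D_1$ are polyhedra that do not depend on $x$. Linear programming duality gives

$$v_0(x)=\min\{\|z-x\|_1:(z,y)\in\operatorname{conv}F\},\qquad v_1(x)=\min\{dy:(x,y)\in\operatorname{conv}F\}.\tag{2.6}$$

Phase 2 is entered only when $v_0(x)=0$. The last problem in (2.6) is then feasible, and $(w^0,\lambda^0)\in D_1$. Therefore that problem and its dual (2.4) both have optimal solutions.

### 2.3. Finiteness of cut generation

The following lemma serves for both the LR iterations and the Benders iterations.

**Lemma.** *Let $D$ be a polyhedron. For $k=1,2,\dots$, let $u^k$ minimize an affine function $g_k$ over $D$. If $g_k(u^k)<0\le g_k(u^j)$ whenever $j<k$, then the sequence is finite.*

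*Proof.* The minimizers of $g_k$ form a face of $D$ that contains $u^k$ and no earlier $u^j$. These faces are therefore distinct, and $D$ has finitely many faces. ∎

The LR algorithm solves (2.4) by generating constraints of the form (2.5), beginning with one point of $F$. Let $(w,\lambda)$ solve the current relaxation, and let $K$ be the recession cone of the linear relaxation of $F$.

1. Minimize $\lambda_0dy+\lambda z$ over the part of $K$ with all coordinates in $[-1,1]$. If the minimum is negative, add the minimizer as a direction (a *bounding cut*).
2. Otherwise minimize $\lambda_0dy+\lambda z-w$ over $F$. If the minimum is negative, add the minimizer as a point.
3. If nothing was added, $(w,\lambda)$ belongs to $D_{\lambda_0}$ and solves (2.4). Otherwise solve the new relaxation and repeat.

The phase 1 relaxations are bounded because of the normalization. If phase 1 ends with value zero, duality shows that the points and directions already found generate some $(x,y)$. They are kept, so the phase 2 relaxations are bounded above by $dy$.

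In each phase, the Lemma applies to the added directions, with $D$ the truncated cone, and to the added points, with $D=\operatorname{conv}F$. Hence the LR algorithm is finite.

## 3. BENDERS DECOMPOSITION

For a region $R$, let $M^p(R)$ be the set of pairs $(x,\theta)$ with $x\in R$ that satisfy all cuts available at the start of iteration $p$. The master problem is

$$(MP)\qquad\min\{cx+\theta:\ (x,\theta)\in M^p(X)\}.$$

### 3.1. Perturbation cuts

A *perturbation cut* is a row added to the description of the region. Iteration $p$ selects an optimal solution $(x^p,\theta^p)$ of $(MP)$ and a region $R^p\subset R^{p-1}$ such that

$$(x^p,\theta^p)\ \text{ is not a convex combination of other points of }M^p(R^p).\tag{V}$$

This is possible whenever $(MP)$ is feasible, as the next two paragraphs show.

#### 3.1.1. Linear master problem

If $m_1=0$, then $M^p(X)$ is a polyhedron. It contains no line, because of $x\ge0$ and the starting cut. Take an optimal vertex and add the rows that are binding at it. The $n+1$ independent constraints that determine the vertex all appear in $M^p(R^p)$, so (V) holds.

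#### 3.1.2. Mixed integer master problem

Start with $R=R^{p-1}$ and minimize $(cx+\theta,x_1,\dots,x_n)$ lexicographically over $M^p(R)$. If there is no minimum, add any omitted row and repeat. If the minimizer violates a row, add that row and repeat.

This ends at the latest when $R=X$, where the minimum exists by (A2), $x\ge0$ and Meyer's theorem. The final minimizer lies in $M^p(X)$, so it solves $(MP)$. It satisfies (V), since a convex combination of lexicographically larger vectors is lexicographically larger. One may also take $R^p=X$ from the outset.

### 3.2. Outline of the Benders algorithm

Begin with $R^0=L$ and the starting cut. Iteration $p=1,2,\dots$ has two steps.

**Step 1.** If $(MP)$ is infeasible, stop and declare $(P)$ infeasible. Otherwise select $(x^p,\theta^p)$ and $R^p$ satisfying (V).

**Step 2.** If $F(R^p)$ is empty, stop and declare $(P)$ infeasible. Otherwise solve (2.4) for the region $R^p$ at $x^p$, taking any optimal pair $(w,\lambda)$.

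- If $v_0(x^p)>0$, add its feasibility cut and begin the next iteration.
- If $v_0(x^p)=0$ and $v_1(x^p)>\theta^p$, add its optimality cut and begin the next iteration.
- Otherwise stop, and return $x^p$ with an optimal second stage solution for $x^p$.

### 3.3. Convergence proof

**Proposition.** *Under (A1) and (A2), the algorithm of section 3.2 is finite. It returns an optimal solution if $(P)$ is feasible, and declares infeasibility otherwise.*

*Proof.* The regions decrease, so every available cut holds on $E(R^p)$. That is,

$$E(X)\subset E(R^p)\subset M^p(R^p).\tag{3.1}$$

Every feasible solution $(x,y)$ of $(P)$ lies in $F(R^p)$, and $(x,dy)\in E(X)$ satisfies all cuts. Thus a declaration of infeasibility is correct, and $cx^p+\theta^p$ is a lower bound for $(P)$.

*Finiteness.* The region changes finitely often. After its last change, $D_0$ and $D_1$ are fixed. A cut added at iteration $p$ minimizes

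$$g_p(w,\lambda)=\lambda_0\theta^p+\lambda x^p-w$$

over $D_{\lambda_0}$, and the minimum is negative. At the earlier cuts of the same phase $g_p$ is nonnegative, because $(x^p,\theta^p)$ satisfies them. By the Lemma, each phase adds finitely many cuts.

*Optimality.* Suppose the algorithm stops with $v_1(x^p)\le\theta^p$. By (2.6), $(x^p,\theta^p)$ is a convex combination of points of $E(R^p)$. By (3.1) and (V), it is itself one of these points. So some $y\in Y$ satisfies $A_1x^p+A_2y\le b$ and $dy\le\theta^p$. Since $x^p\in X$, the pair $(x^p,y)$ is feasible for $(P)$, and its cost does not exceed the lower bound. ∎

The algorithm of [3] can therefore keep its own perturbation cuts, provided the problem is rewritten.

**Corollary.** *Assume (A1) and (A2). Apply the algorithm of [3] to (2.1), from the starting cut and with free multipliers for $z=x$. It is finite and solves $(P)$ in each of these cases:*

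*(a) the master problem is linear and is solved at vertices;*

*(b) the master problem is arbitrary, its ties are broken lexicographically, and $z\in X$ is included in the second stage.*

*Proof.* (a) In [3] the region is intersected with the projection of the cone spanned by the edges at the master vertex. That cone is defined by the binding constraints. Since $\theta$ can be increased freely, its projection is defined by the binding rows and the binding feasibility cuts. The latter already hold on $E(R^p)$, by (3.1). So the subproblems are those of section 3.1.1.

(b) The perturbation cuts of [3] hold at every $x\in X$ that satisfies the feasibility cuts. They therefore remove nothing from $F(X)$, and the run is that of section 3.2 with $R^p=X$. ∎

**Remark 1.** In the example of [3], $\theta$ is left out of the master problem until the first optimality cut appears. This start is also admissible if no master problem is unbounded. Feasibility cuts are counted as before, the first optimality cut is left out of the count, and (V) is used only in the last iteration.

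## 4. EXAMPLES

### 4.1. A test for failure of the printed algorithm

The algorithm printed in [3] works with the right hand side $r=-A_1x$. By its formulas (3.21), (3.26) and (3.29), each cut has the form $\lambda_0\theta\ge w(\lambda)+\lambda A_1x$, where $\lambda\ge0$ and

$$w(\lambda)=\min\{\lambda_0dy+\lambda r:\ A_2y-b\le r,\ y\in Y,\ r\in\bar R^p\}.\tag{4.1}$$

Here $\bar R^p$ is a polyhedral outer approximation of $-A_1X$. The examples below have a feasible second stage for every $x\in X$, so $\bar R^p$ always contains $-A_1\operatorname{conv}X$. They also satisfy $dy\ge0$ on $Y$.

Take two pairs $(r',y')$ and $(r'',y'')$, each satisfying $y\in Y$, $A_2y-b\le r$ and $r\in-A_1\operatorname{conv}X$. Take $\bar x\in X$ with

$$\tfrac12(r'+r'')\le-A_1\bar x,\qquad\text{and put}\qquad\bar\theta=\tfrac12(dy'+dy'').\tag{4.2}$$

Both pairs are feasible in (4.1), and averaging gives $w(\lambda)\le\lambda_0\bar\theta-\lambda A_1\bar x$. Thus no cut removes $(\bar x,\bar\theta)$, and $cx^p+\theta^p\le c\bar x+\bar\theta$ at every iteration.

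If the algorithm stops, $\theta^p$ equals the phase 2 dual value, which is at least $w(0)\ge0$. Hence any returned point satisfies

$$cx^p\le c\bar x+\bar\theta.\tag{4.3}$$

In each example every optimal solution violates (4.3). The failure is therefore independent of tie breaking and of the choice of multipliers.

### 4.2. A first stage variable that does not couple

$$\min\{3x_1+4y:\ x_2-2y\le0,\ x\in X,\ y\in\{0,1\}\},\qquad X=\{x\in[0,1]\times[0,2]:x_1+x_2\ge1\}.$$

The choice $y=1$ costs at least 4, while $y=0$ forces $x=(1,0)$. The unique optimum thus has $cx=3$.

The pairs $(r,y)=(0,0)$ and $(-2,1)$ satisfy (4.2) with $\bar x=(0,1)$ and $\bar\theta=2$. So (4.3) reads $cx^p\le2$.

This example locates the error in [3]. Its formula (3.36) transfers a lower bound on the true cost to the convexified cost. Here the true cost is at least 3 on all of $X$, while the convexified cost at $\bar x$ is at most 2.

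The amended algorithm solves the example in two iterations from the starting cut $\theta\ge2x_2$.

*Iteration 1.* The master solution is $x=(0,1)$, $\theta=2$. The rows $z_1\ge0$ and $z_1+z_2\ge1$ enter the region. Then $v_1(x)=4$, attained by the cut $\theta\ge4-4x_1$.

*Iteration 2.* The master solution is $x=(1,0)$, $\theta=0$. Now $v_1(x)=0$, and the algorithm stops with value 3.

### 4.3. An integer first stage variable

$$\min\{-3x+4y:\ 3x-4y\le1,\ \ x,y\in\{0,1,2\}\}.$$

The best costs for $x=0,1,2$ are $0,1,2$ respectively. The unique optimum thus has $cx=0$.

Here $-A_1\operatorname{conv}X=[-6,0]$. The pairs $(r,y)=(-1,0)$ and $(-5,1)$ satisfy (4.2) with $\bar x=1$ and $\bar\theta=2$. So (4.3) reads $cx^p\le-1$.

### 4.4. The sign of the multipliers

$$\min\{-x_1-x_2+3y_3:\ 4y_1\le x_1,\ 4y_2\le x_2,\ x\in X,\ y\in Y\},$$

$$X=\{x\in\mathbb R^2_+:3x_1+x_2\le12,\ x_1+3x_2\le12\},\qquad Y=\{y\in\{0,1\}^3:y_1+y_2+y_3=1\}.$$

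Since $x_1+x_2\le6$ on $X$, the choice $y_3=1$ costs at least $-3$. The other two choices force $x=(4,0)$ or $x=(0,4)$. Both optima thus have $cx=-4$.

Here $-A_1$ is the identity. Take $r'=(4,0)$ with $y'=(1,0,0)$, and $r''=(0,4)$ with $y''=(0,1,0)$. They satisfy (4.2) with $\bar x=(3,3)$ and $\bar\theta=0$. So (4.3) reads $cx^p\le-6$.

### 4.5. Summary of results

Each example isolates one feature of formulation (2.1).

| Example | Optimal value | Master value in [3] is at most | Feature of (2.1) that is missing |
|---|---|---|---|
| 4.2 | 3 | 2 | Every first stage variable is copied |
| 4.3 | 0 | −1 | The copy keeps its integrality |
| 4.4 | −4 | −6 | The multipliers are free in sign |

**Remark 2.** Condition (V) cannot be dropped either, even when $R^p=X$. Minimize $y_1$ subject to $y_1+2y_2=x$, $x\in\{0,1,2\}$ and $y\in\{0,1\}^2$, from the starting cut $\theta\ge0$. The point $(x,\theta)=(1,0)$ solves the master problem. It passes the stopping test, being the midpoint of $(0,0)$ and $(2,0)$, which lie in $E(X)$. Its true cost is 1, while the optimum is 0.

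## 5. CONCLUSIONS

The convergence proposition of [3] fails as printed, even with a linear master problem. With a full copy of the first stage vector and condition (V), its conclusion holds under exact computation for every rational problem $(P)$ that has an optimal solution. Both stages may contain continuous and general integer variables, the feasible sets may be unbounded, and recourse may be incomplete.

One count of faces proves that both the inner and the outer iterations are finite, whichever optimal multipliers are chosen. One use of extremality proves optimality. The parametric branch and bound and the nested extension in [3] are separate matters, and no claim is made about them.
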